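# Attainable Regret Rates Against Arbitrarily Deep Context-Trees Under Bounded Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bounded deterministic signal is predicted under square error loss from past samples corrupted by i.i.d., zero-mean, bounded noise. Yilmaz and Kozat bounded the expected regret against piecewise affine models on a context-tree by a quantity exponential in the depth. We determine which regret rates are possible when the depth is unlimited. The competing models use the last $r$ noisy samples, with $r$ fixed, and are tuned to the clean signal but not to the noise realization. If $\rho(n)/\ln n$ is nondecreasing, then some bounded noise law admits regret $O(\rho(n))$ if and only if $\sum_n n^{-1}(\ln n/\rho(n))^{1/r}<\infty$. For $r=1$, the rate $(\ln n)^2(\ln\ln n)^{1+\delta}$ is thus attainable for every $\delta>0$, while no bounded noise law admits it for $\delta=0$. For uniform noise and $r=1$, the minimax regret is of order $n^{1/3}$. The predictors attaining these rates are not computationally efficient.**

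***Index Terms*—Competitive prediction, additive noise, context-tree, minimax regret, lower bounds, logarithmic integral.**

## I. Introduction

This letter is about the limits of sequential prediction of a deterministic signal that is seen only through noise. The signal satisfies $|x[t]|\le1$ and is otherwise arbitrary; other amplitudes are handled by scaling. The observations are $Y[t]=x[t]+N[t]$, where the $N[t]$ are i.i.d. with law $\nu$. Throughout, a *noise law* has zero mean and is supported in $[-b_N,b_N]$ with $0<b_N<\infty$, so that $|Y[t]|\le b_y\triangleq1+b_N$. We fix an order $r\ge1$, start the signal at $t=1-r$, and write $\mathbf Y[t]=(Y[t-1],\dots,Y[t-r])$. A sequential predictor forms $\hat X[t]$, possibly at random, from the observations before time $t$.

Yilmaz and Kozat [1] compare such a predictor with the piecewise affine functions of the recent observations whose regions are the leaves of a pruned context-tree of depth $D$. Their algorithm has expected total regret $O(\sqrt{n\ln n}+\sqrt{2^Dn})$ after $n$ samples. Known tools improve the dependence on $n$: the weighted predictor of [3], with the passage from noisy to clean loss in [2], gives $O(2^D\ln n)$. For noiseless regression, a matching lower bound is known [4]. Both upper bounds are vacuous once $2^D\ge n$.

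We ask how small the regret can be with no limit on the depth. Let the tree partition $[-b_y,b_y]^r$ by halving the coordinates in rotation, and let $\mathcal F$ contain the piecewise affine models of all finite depths. Define

$$
\mathrm{Reg}_n(\hat X)\triangleq\sup_x\left\{E\sum_{t=1}^n(x[t]-\hat X[t])^2-\inf_{f\in\mathcal F}E\sum_{t=1}^n\big(x[t]-f(\mathbf Y[t])\big)^2\right\}\tag{1}
$$

and $R_n(\nu)\triangleq\inf_{\hat X}\mathrm{Reg}_n(\hat X)$, where the predictor may know $n$ and $\nu$.

Without noise, $R_n$ is linear in $n$, because a deep tree can memorize the signal. Noise blurs the competitor's input and can prevent this. We show that noise of a given amplitude has a fixed budget for doing so, which all horizons must share. Every noise law satisfies the Kraft-type inequality

$$
\sum_{n\ge n_*}\frac1n\left(\frac{\ln n}{R_n(\nu)}\right)^{1/r}\le C\,b_N ,\tag{2}
$$

where $n_*$ is polynomial in $2+1/b_N$. Conversely, every curve $\rho$ that obeys such an inequality and has $\rho(n)/\ln n$ nondecreasing is, up to a constant, a regret bound for an explicit noise law.

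Prediction of noisy individual binary sequences was studied in [5]. The best competitor in (1) is a ratio of two mixtures of shifted noise laws, as in compound decision theory [6] and in prediction with measurement errors [7]. The closest quantitative results give polylogarithmic bounds for empirical Bayes estimation and mixture density estimation in Gaussian or Poisson models [8]–[10]. They treat one specific, unbounded observation law at a time. We are not aware of an earlier description of the rates that bounded noise laws permit.

Several of our tools are borrowed. The logarithmic integral that limits the spectral decay of a compactly supported function goes back to Paley, Wiener and Ingham, and the use of infinite convolutions of uniform laws to show that it is sharp is also classical [11], [12]. Perturbing a base law and studying posterior means follows [8]. Charging order $\ln n$ for each estimable parameter is Rissanen's idea [13]. Covering smooth mixtures [9] and weighting the resulting experts [14] are standard. Our lower bound has two further obstacles to overcome. The noise law may be singular or have an erratic spectrum, and the predictor may beat every competitor by looking back more than $r$ samples.

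Section II describes the predictor, states the results and proves them. Section III evaluates the regret for a family of noise laws and concludes.

## II. Algorithm Description and Results

Unless stated otherwise, the positive constants $c,C,C_0$ depend only on $r$ and on an upper bound for $b_N$. In particular, they are uniform as $b_N\to0$. The values of $c$ and $C$ may change from line to line. Piecewise constant members of $\mathcal F$ are dense in $L^2$ of every finite measure on the cube. The infimum in (1) is therefore unchanged if it is taken over all bounded Borel functions.

Given countably many experts $f:\mathbb R^r\to[-1,1]$ with weights $P(f)>0$ of total at most one, we predict

$$
\hat X[t]=\frac{\sum_fP_t(f)f(\mathbf Y[t])}{\sum_fP_t(f)},\qquad P_t(f)=P(f)\exp\Big(-\frac1{8b_y^2}\sum_{l=1}^{t-1}\big(Y[l]-f(\mathbf Y[l])\big)^2\Big).\tag{3}
$$

Our experts are ratios of trigonometric polynomials. Write $\langle u/v\rangle$ for $u/v$ clipped to $[-1,1]$ if $v>0$, and for $0$ otherwise. Given $s>0$, a finite set $K\subset\mathbb Z$ and $n\ge2$, let $\mathcal E(s,K,n)$ consist of all functions $\langle\tilde A/\tilde B\rangle$ in which $\tilde A$ and $\tilde B$ have the form

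$$
\mathrm{Re}\sum_{\mathbf k\in K^r}c_{\mathbf k}e^{is\mathbf k\cdot\mathbf y},\qquad \mathrm{Re}\,c_{\mathbf k},\ \mathrm{Im}\,c_{\mathbf k}\in[-1,1]\cap n^{-r-1}\mathbb Z .
$$

Counting coefficients gives $\ln|\mathcal E(s,K,n)|\le C|K|^r\ln n$.

The *universal predictor* is (3) with the following weights. For all integers $n\ge2$ and $k_0\ge0$ with $2k_0+1\le n$, spread weight $n^{-3}$ evenly over $\mathcal E(\pi/b_y,\{-k_0,\dots,k_0\},n)$. This predictor needs $r$ and $b_y$, but neither the noise law nor the horizon.

*Theorem 1:* For every noise law $\nu$ on $[-b_N,b_N]$, we have $R_n(\nu)>0$ for $n\ge n_*\triangleq(2+1/b_N)^{C_0}$, and (2) holds.

*Theorem 2:* Let $n_1\ge2$ be an integer. Suppose that $\rho(n)/\ln n$ is positive and nondecreasing for $n\ge n_1$, and that

$$
\sum_{n\ge n_1}\frac1n\left(\frac{\ln n}{\rho(n)}\right)^{1/r}\le b_N .\tag{4}
$$

Then there is a noise law on $[-b_N,b_N]$, with an infinitely differentiable density, under which the universal predictor has $\mathrm{Reg}_n\le C\rho(n)$ for all $n\ge n_1^2$.

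*Corollary 1:* Let $\rho(n)/\ln n$ be positive and nondecreasing for large $n$. A noise law with $R_n=O(\rho(n))$ exists if and only if $\sum_nn^{-1}(\ln n/\rho(n))^{1/r}$ converges, and its amplitude can then be made arbitrarily small. In particular, $R_n=O\big((\ln n)^{r+1}(\ln\ln n)^{r+\delta}\big)$ is possible for every $\delta>0$ and impossible for $\delta=0$.

Noise designed for a single horizon does strictly better than any fixed noise law.

*Corollary 2:* For $n\ge n_*$, the infimum over noise laws on $[-b_N,b_N]$ satisfies

$$
c\,b_N^{-r}(\ln n)^{r+1}\le\inf_\nu R_n(\nu)\le C\,b_N^{-r}(\ln n)^{r+1}.
$$

However, $R_n(\nu)/(\ln n)^{r+1}\to\infty$ for every fixed $\nu$.

For a given law, the relevant quantity is an effective bandwidth. Let $\phi(\xi)=Ee^{i\xi N}$ and $\omega(\xi)=-\ln|\phi(\xi)|$. For $L>0$, define

$$
W(L)\triangleq\mathrm{Leb}\{\xi\ge0:\omega(\xi)\le L\}\in(0,\infty].
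$$

*Theorem 3:* For every noise law and every $n\ge C$,

$$
R_n\ge c\ln n\cdot\min\{W(\ell),e^{\ell}\}^r,\qquad \ell\triangleq\frac{\ln n}{16r}.\tag{5}
$$

Moreover, $R_n=n^{o(1)}$ if and only if $W(L)=e^{o(L)}$. In that case, for all sufficiently large $n$,

$$
R_n\le C\ln n\cdot W(4r\ln n)^r.\tag{6}
$$

In particular, if $W$ is finite and $W(2L)=O(W(L))$, then $R_n\asymp\ln n\cdot W(\ln n)^r$, with constants depending on $\nu$ and $r$.

The usual model of quantization noise is far from the best case.

*Theorem 4:* If $r=1$ and $\nu$ is uniform on $[-b_N,b_N]$, then $R_n\asymp n^{1/3}$ as $n\to\infty$, with constants depending on $b_N$.

*Remark 1:* As in [1, Corollary 1], the competitor may depend on the whole clean signal, but it is fixed outside the expectation. This restriction is necessary at unlimited depth. If $\nu$ has no atoms, a tree tuned to the realized noise fits the signal exactly, and a signal of random signs then forces regret at least $n$.

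*Remark 2:* If $\nu$ has a Lipschitz density, restricting $\mathcal F$ to depth $r\lceil\log_2n\rceil$ changes (1) by $O(1)$, as shown after Lemma 4. For such laws, the asymptotic rates above already apply at logarithmic depth.

The proofs rest on four lemmas. The first is the source of the budget in (2).

*Lemma 1:* With the convention $1/\infty=0$,

$$
\int_0^\infty\frac{dL}{W(L)}\le\frac{\pi b_N}2 .
$$

Consequently, $W(L)\ge2L/(\pi b_N)$ and $W(L)/L\to\infty$.

*Proof:* The function $F(z)=Ee^{iz(N+b_N)}$ is entire and is bounded by one in the closed upper half-plane. Bounded analytic functions there satisfy the Poisson–Jensen inequality [12, Ch. II, §4]:

$$
\ln|F(iy)|\le\frac1\pi\int_{\mathbb R}\frac{y\ln|F(\xi)|}{\xi^2+y^2}\,d\xi,\qquad y>0 .
$$

Since $EN=0$, Jensen's inequality gives $F(iy)\ge e^{-b_Ny}$. Also, $\ln|F(\xi)|=-\omega(\xi)$ is even. Dividing by $y$ and letting $y\downarrow0$ gives $\int_0^\infty\omega(\xi)\xi^{-2}d\xi\le\pi b_N/2$.

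The set $\{\xi\ge0:\omega(\xi)>L\}$ omits a set of measure $W(L)$ from the half-line. Because $\xi^{-2}$ decreases, its integral over this set is at least $\int_{W(L)}^\infty\xi^{-2}d\xi=1/W(L)$. Integrating over $L$ proves the first claim. As $W$ is nondecreasing, the other two follow by restricting the integral to $[0,L]$ and to $[L/2,L]$. □

The second lemma passes from frequencies to a lattice without assuming any regularity of $\phi$.

*Lemma 2:* For $s_0>0$ and Borel $\psi\ge0$,

$$
\frac12\int_{s_0}^\infty\psi\le\int_{s_0}^{2s_0}\sum_{k\ge1}\psi(sk)\,ds\le2\int_0^\infty\psi .
$$

*Proof:* The middle term equals $\int_0^\infty\psi(\xi)\kappa(\xi/s_0)d\xi$, where $\kappa(u)=\sum_{u/2\le k\le u}1/k$. If the smallest index in this sum is $j$, there are at most $j+1$ terms, so $\kappa\le2$. For $u\ge1$ there are at least $\lfloor u\rfloor/2$ terms, each at least $1/\lfloor u\rfloor$, so $\kappa(u)\ge1/2$. □

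We next construct random signals for which observations older than $r$ samples are nearly useless once the parameters are known. Fix $b\in[1/2,1]$ and let $\mu$ be uniform on $[-b,b]$. Let $\theta$ be a random vector and $g_\theta=\sum_k\theta_kg_k$ a finite combination of bounded Borel functions on $[-b,b]^r$, with $|g_\theta|\le\epsilon\le1/(4r)$.

Draw $X[1-r],\dots,X[0]$ from $\mu$, independently of each other and of $\theta$. Write $\mathbf X[t]=(X[t-1],\dots,X[t-r])$. For $t\ge1$, given $\theta$ and the past signal, draw $X[t]$ with $\mu$-density

$$
u\mapsto1+g_\theta(\mathbf X[t])\,u/b .
$$

The noise is independent of $\theta$ and of the signal. We use the following notation.

- $\mathcal Y_t$ denotes the observations up to time $t$, and $\gamma_t=E[g_\theta(\mathbf X[t])\mid\theta,\mathcal Y_{t-1}]$.
- $w_t$ is the $\mu^r$-density of $\mathbf X[t]$ given $(\theta,\mathcal Y_{t-r-1})$.
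- $E_0$ denotes expectation over independent $\mathbf U\sim\mu^r$ and $\mathbf N\sim\nu^r$, with $\theta$ and $w_t$ held fixed.
- $Q$ is the law of $\mathbf V=\mathbf U+\mathbf N$, and $h_\theta(\mathbf y)=E_0[g_\theta(\mathbf U)\mid\mathbf V=\mathbf y]$.

The density $w_t$ is an average of products of $r$ factors in $[1-\epsilon,1+\epsilon]$. Hence

$$
\|w_t-1\|_\infty\le2r\epsilon\le1/2.\tag{7}
$$

*Lemma 3:* Almost surely,

$$
|\gamma_t-h_\theta(\mathbf Y[t])|\le4\epsilon\|w_t-1\|_\infty .\tag{8}
$$

If $\|w_t-1\|_\infty\le\zeta$ almost surely for all $t\le n$, then, with $I$ denoting mutual information,

$$
R_n\ge\frac{b^2}9\Big(2I(\theta;\mathcal Y_n)-16n\epsilon^2\zeta^2\Big).\tag{9}
$$

Under the same condition, for every bounded complex Borel function $\chi$, the statistic $S_\chi=\frac3{bn}\sum_{t=1}^nY[t]\chi(\mathbf Y[t])$ satisfies

$$
\Big(E\Big|S_\chi-\int h_\theta\chi\,dQ\Big|^2\Big)^{1/2}\le\epsilon\zeta\|\chi\|_{L^1(Q)}+Cn^{-1/2}\|\chi\|_{L^2(Q)}.\tag{10}
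$$

*Proof:* Given $(\theta,\mathcal Y_{t-r-1})$, the pair $(\mathbf X[t],\mathbf Y[t])$ has the law of $(\mathbf U,\mathbf V)$ reweighted by $w_t(\mathbf U)$. Bayes' rule, which needs no noise density, gives at $\mathbf y=\mathbf Y[t]$

$$
\gamma_t-h_\theta(\mathbf y)=\frac{E_0\big[(g_\theta(\mathbf U)-h_\theta(\mathbf y))(w_t(\mathbf U)-1)\mid\mathbf V=\mathbf y\big]}{E_0[w_t(\mathbf U)\mid\mathbf V=\mathbf y]} .
$$

The numerator has modulus at most $2\epsilon\|w_t-1\|_\infty$, and the denominator is at least $1/2$. This proves (8).

Given $(\theta,\mathcal Y_{t-1})$, the sample $X[t]$ has $\mu$-density $1+\gamma_tu/b$ and mean $b\gamma_t/3$. Given $\mathcal Y_{t-1}$ alone, its density is $1+\bar\gamma_tu/b$, where $\bar\gamma_t=E[\gamma_t\mid\mathcal Y_{t-1}]$. For each realization of $\theta$ and of the signal, $bh_\theta/3$ is an admissible competitor. Bounding the supremum in (1) from below by an average, we obtain for every predictor

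$$
\begin{aligned}
\mathrm{Reg}_n&\ge\sum_tE\Big(\hat X[t]-\frac{b\gamma_t}3\Big)^2-\frac{b^2}9\sum_tE\big(h_\theta(\mathbf Y[t])-\gamma_t\big)^2\\
&\ge\frac{b^2}9\Big(\sum_tE(\gamma_t-\bar\gamma_t)^2-16n\epsilon^2\zeta^2\Big).
\end{aligned}
$$

By data processing, and because relative entropy is at most chi-square divergence,

$$
I(\theta;Y[t]\mid\mathcal Y_{t-1})\le I(\theta;X[t]\mid\mathcal Y_{t-1})\le\frac{E(\gamma_t-\bar\gamma_t)^2}{3(1-\epsilon)}\le\frac12E(\gamma_t-\bar\gamma_t)^2 .
$$

Since $\mathcal Y_0$ is independent of $\theta$, the chain rule gives (9).

For (10), put $Z_t=(3/b)Y[t]\chi(\mathbf Y[t])$. Then

$$
E[Z_t\mid\theta,\mathcal Y_{t-r-1}]=E_0[g_\theta(\mathbf U)w_t(\mathbf U)\chi(\mathbf V)],
$$

which is within $\epsilon\zeta\|\chi\|_{L^1(Q)}$ of $\int h_\theta\chi\,dQ$. By (7), the centered terms $Z_t-E[Z_t\mid\theta,\mathcal Y_{t-r-1}]$ have second moments at most $C\|\chi\|^2_{L^2(Q)}$. Two of them are orthogonal when their indices differ by more than $r$. Their sum therefore has second moment at most $C(2r+1)n\|\chi\|_{L^2(Q)}^2$, which proves (10). □

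We combine Lemma 3 with a standard information bound. Suppose that $\theta$ has $M$ independent coordinates, each uniform on an interval of length $\Delta$, and that each can be estimated from $\mathcal Y_n$ with mean square error at most $\sigma^2$. Each coordinate then has conditional differential entropy at most $\frac12\ln(2\pi e\sigma^2)$, so

$$
I(\theta;\mathcal Y_n)\ge M\ln\frac{\Delta}{5\sigma}.\tag{11}
$$

The last lemma supplies the upper bounds.

*Lemma 4:* (a) For every signal and horizon, the expected clean loss of (3) exceeds that of each expert $f$ by at most $8b_y^2\ln(1/P(f))$.

(b) Suppose that $0<s\le\pi/b_y$, $|K|\le n$ and $\tau\triangleq\sum_{k\notin K}|\phi(sk)|\le n^{-r}$. Then, for every signal, some member of $\mathcal E(s,K,n)$ has expected loss within $C$ of the infimum in (1).

*Proof:* (a) The map $z\mapsto\exp(-(Y[t]-z)^2/(8b_y^2))$ is concave on $[-1,1]$. Thus

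$$
\sum_fP_{t+1}(f)\le e^{-(Y[t]-\hat X[t])^2/(8b_y^2)}\sum_fP_t(f).
$$

Iterating and keeping one term on the left proves the bound for the losses measured against $Y[t]$. Since $N[t]$ has zero mean and is independent of the past, replacing $Y[t]$ by $x[t]$ lowers both expected losses by $nEN^2$, as in [1], [2].

(b) Let $\lambda$ be normalized Lebesgue measure on $[-\pi/s,\pi/s]^r$, a cube that contains every $\mathbf Y[t]$. Put $\Phi_{\mathbf k}=\prod_{j=1}^r\phi(sk_j)$. These numbers are absolutely summable, so $\mathbf Y[t]$ has the $\lambda$-density

$$
p_t(\mathbf y)=\sum_{\mathbf k\in\mathbb Z^r}\overline{\Phi_{\mathbf k}}\,e^{is\mathbf k\cdot(\mathbf y-\mathbf x[t])},\qquad \mathbf x[t]=(x[t-1],\dots,x[t-r]).
$$

Let $A=\frac1n\sum_tx[t]p_t$, $B=\frac1n\sum_tp_t$ and $f^*=\langle A/B\rangle$. Since $|A|\le B$, we have $A=f^*B$. Completing the square shows that the expected loss of any $f$ exceeds the infimum in (1) by

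$$
n\int(f-f^*)^2B\,d\lambda .\tag{12}
$$

If $\tilde A$ and $\tilde B$ are uniformly within $\delta$ of $A$ and $B$, then

$$
\big(\langle\tilde A/\tilde B\rangle-f^*\big)^2B\le8\delta .\tag{13}
$$

This is immediate where $B\le2\delta$. Elsewhere $\tilde B\ge B/2$ and $|\tilde A-f^*\tilde B|\le2\delta$, so the left side is at most $16\delta^2/B\le8\delta$.

The Fourier coefficients of $A$ and $B$ have modulus at most $|\Phi_{\mathbf k}|\le1$. Deleting those outside $K^r$ causes a uniform error of at most $r\tau(|K|+\tau)^{r-1}\le r2^{r-1}/n$. Rounding the rest to the prescribed grid adds at most $2/n$. After taking real parts, (12) and (13) with $\delta=C/n$ finish the proof. □

Formulas (12) and (13) hold whenever $\nu$ has a density. If that density is Lipschitz, then so are $A$ and $B$, uniformly in $x$ and $n$. On cells of depth $r\lceil\log_2n\rceil$, both are then within $O(1/n)$ of piecewise constant functions. This proves Remark 2.

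*Proof of Theorem 3:* Take $n\ge C$, so that $\epsilon\triangleq n^{-1/4}\le1/(4r)$, $e^\ell\ge2$ and, by Lemma 1, $W(\ell)\ge6\pi$. Set

$$
m=\Big\lfloor\min\Big\{\frac{W(\ell)-\pi}{2\pi},\,e^\ell\Big\}\Big\rfloor\ge\frac{\min\{W(\ell),e^\ell\}}{4\pi}.
$$

Apply Lemma 2 with $s_0=\pi$ and $\psi=1\{\omega\le\ell\}$. It yields $s\in[\pi,2\pi]$ and a set $K$ of $m$ positive integers such that $|\phi(sk)|\ge e^{-\ell}$ for $k\in K$. Hence $M\triangleq m^r\le n^{1/16}$, and $|\Phi_{\mathbf k}|\ge n^{-1/16}$ for $\mathbf k\in K^r$.

Use Lemma 3 with $b=\pi/s$, $\zeta=2r\epsilon$ and

$$
g_\theta(\mathbf u)=\sum_{\mathbf k\in K^r}\theta_{\mathbf k}\cos(s\mathbf k\cdot\mathbf u),
$$

where the $\theta_{\mathbf k}$ are independent and uniform on $[-\epsilon/M,\epsilon/M]$. For $\chi(\mathbf y)=e^{-is\mathbf k\cdot\mathbf y}$, orthogonality under $\mu^r$ gives

$$
\int h_\theta\chi\,dQ=E_0[g_\theta(\mathbf U)\chi(\mathbf U+\mathbf N)]=\tfrac12\theta_{\mathbf k}\overline{\Phi_{\mathbf k}} .
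$$

By (10), $\mathrm{Re}(2S_\chi/\overline{\Phi_{\mathbf k}})$ estimates $\theta_{\mathbf k}$ with $\sigma\le Cn^{-7/16}$. Since $\Delta=2\epsilon/M\ge2n^{-5/16}$, inequality (11) gives $I(\theta;\mathcal Y_n)\ge M(\frac18\ln n-C)$. The subtracted term in (9) is only $16n\epsilon^2\zeta^2=64r^2$. Thus $R_n\ge cM\ln n$ for $n\ge C$, which is (5). By monotonicity of $W$, (5) also shows that $R_n=n^{o(1)}$ implies $W(L)=e^{o(L)}$.

Conversely, let $W(L)=e^{o(L)}$ and take $L=4r\ln n$. For large $n$,

$$
\int_{\{\xi\ge0:\,\omega>L\}}|\phi|\le\sum_{j\ge0}e^{-L-j}W(L+j+1)\le e^{-L/2}.
$$

Apply Lemma 2 with $s_0=\pi/(2b_y)$ and

$$
\psi=\frac{1\{\omega\le L\}}{W(L)}+e^{L/2}|\phi|\,1\{\omega>L\},
$$

whose integral over $[0,\infty)$ is at most 2. Some $s\in[s_0,2s_0]$ then satisfies $\sum_{k\ge1}\psi(sk)\le4/s_0$. For $K=\{k\in\mathbb Z:\omega(sk)\le L\}$ and large $n$, it follows that $|K|\le CW(L)\le n$ and $\tau\le Cn^{-2r}\le n^{-r}$. Lemma 4, with equal weights on $\mathcal E(s,K,n)$, gives (6) and hence $R_n=n^{o(1)}$.

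Finally, a finite $W$ with $W(2L)=O(W(L))$ grows at most polynomially, and (5) and (6) then have the same order. □

*Proof of Theorem 1:* Choose $C_0$ so large that (5) holds for $n\ge n_*$ and that $\ell_*\triangleq\ln(n_*-1)/(16r)$ satisfies $e^{-\ell_*/2}\le\min\{1,b_N\}$. By (5), $R_n>0$ and

$$
(\ln n/R_n)^{1/r}\le C\big(1/W(\ell)+e^{-\ell}\big).
$$

The right side is nonincreasing in $n$. Comparing the sum in (2) with an integral bounds it by

$$
16rC\int_{\ell_*}^\infty\Big(\frac1{W(L)}+e^{-L}\Big)dL\le16rC\Big(\frac\pi2+1\Big)b_N ,
$$

where we used Lemma 1. □

*Proof of Theorem 2:* We first prove an auxiliary bound. Let $n\ge2$, and suppose that $N$ is a sum of independent variables, of which $d\ge(r+1)\log_2n$ are uniform with half-width at least $\alpha>0$. We claim that the universal predictor has

$$
\mathrm{Reg}_n\le C\alpha^{-r}\ln n .\tag{14}
$$

Put $s=\pi/b_y$, $k_0=\lceil2/(s\alpha)\rceil$ and $K=\{-k_0,\dots,k_0\}$. Since $\alpha\le b_N$, we have $|K|\le C/\alpha$. If $|K|>n$, then (14) follows from $\mathrm{Reg}_n\le4n$. Otherwise, $|\phi(\xi)|\le(\alpha|\xi|)^{-d}$ and $d\ge2$ give

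$$
\tau\le2\sum_{k>k_0}\Big(\frac{k_0}{2k}\Big)^d\le2^{1-d}k_0\le n^{-r},
$$

and Lemma 4 gives (14).

Now let $a(n)=(\ln n/\rho(n))^{1/r}$, which is nonincreasing, and let $a_j=a(2^jn_1)$ for $j\ge1$. The terms of (4) with $2^{j-1}n_1<n\le2^jn_1$ sum to at least $a_j/2$. Hence $\sum_ja_j\le2b_N$. With $q=4(r+1)$ and independent $U_{j,i}$ uniform on $[-1,1]$, define

$$
N=\sum_{j\ge1}\frac{a_j}{2q}\sum_{i=1}^qU_{j,i}.
$$

This variable is symmetric and satisfies $|N|\le b_N$. Its characteristic function decays faster than every power, so its density is infinitely differentiable.

For $n\ge n_1^2$, at least $\lfloor\log_2(n/n_1)\rfloor\ge\frac14\log_2n$ indices $j$ have $a_j\ge a(n)$. Thus (14) applies with $\alpha=a(n)/(2q)$ and gives $\mathrm{Reg}_n\le Ca(n)^{-r}\ln n=C\rho(n)$. □

*Proofs of Corollaries 1 and 2:* Necessity in Corollary 1 follows from Theorem 1. For sufficiency, given any $b_N>0$, choose $n_1$ so large that (4) holds and apply Theorem 2.

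For the upper bound in Corollary 2, take $N=(b_N/d)\sum_{i=1}^dU_i$ with $d=\lceil(r+1)\log_2n\rceil$ and independent $U_i$ uniform on $[-1,1]$, and use (14). For the lower bound, $n\ge n_*$ gives $e^\ell\ge\ell e^{\ell/2}\ge\ell/b_N$, while Lemma 1 gives $W(\ell)\ge2\ell/(\pi b_N)$. Now use (5). The last claim follows from (5) and $W(L)/L\to\infty$. □

*Proof of Theorem 4:* In this proof, constants may depend on $b_N$.

For the upper bound, use $A$ and $B$ as in (12), with $\lambda$ uniform on $[-b_y,b_y]$. Each of $(B\pm A)/2$ is a nonnegative combination, of bounded total weight, of the functions $y\mapsto1\{|y-x[t-1]|\le b_N\}$. Divide $[-b_y,b_y]$ into at most $C$ intervals of length at most $b_N$. On each interval all these indicators are monotone. Grouping them by direction gives

$$
(B+A)/2=z_1^2+z_2^2,\qquad(B-A)/2=z_3^2+z_4^2,
$$

where each $z_i$ is monotone on each interval and $0\le z_i\le C$. Thus $B=|\mathbf z|^2$ and $f^*=F(\mathbf z)$, where

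$$
F(\mathbf z)=\frac{z_1^2+z_2^2-z_3^2-z_4^2}{|\mathbf z|^2},\qquad F(\mathbf 0)=0 .
$$

The function $F$ is scale invariant and 2-Lipschitz on the unit sphere, so $|\mathbf z|\,|F(\mathbf z)-F(\mathbf z')|\le4|\mathbf z-\mathbf z'|$.

Monotone functions with values in $[0,1]$ have a $\delta$-net of size $e^{C/\delta}$ in $L^2$ of any probability measure [15, Theorem 2.7.5]. The possible functions $\mathbf z$ therefore have a $\delta$-net of size $e^{C/\delta}$ in $L^2(\lambda)$. Run (3) with equal weights on the experts $F(\mathbf z')$, for $\mathbf z'$ in this net. By (12) and Lemma 4(a), the regret is at most $16n\delta^2+C/\delta$. Take $\delta=n^{-1/3}$.

For the lower bound, use Lemma 3 with $b=1$ and a small constant $\epsilon\le1/8$, chosen below. The constants $c,C$ do not depend on $\epsilon$. Let $\beta=\min\{1,b_N\}$, and divide $[-\beta/2,\beta/2]$ into $M=\lfloor\beta\epsilon n^{1/3}\rfloor$ intervals of length $\delta=\beta/M$. For large $n$,

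$$
\epsilon^{-3}\le n\delta^3\le8\epsilon^{-3}.
$$

Let $g_k$ equal $1$ on the left half of the $k$th interval, $-1$ on its right half and $0$ elsewhere. Take the $\theta_k$ independent and uniform on $[-\epsilon,\epsilon]$.

Given $V=y$, the variable $U$ is uniform on $J(y)=[y-b_N,y+b_N]\cap[-1,1]$, and $Q$ has density $|J(y)|/(4b_N)$. Hence $h_\theta=\sum_k\theta_kh_k$, where

$$
h_k(y)=\frac{T_k(y+b_N)-T_k(y-b_N)}{|J(y)|}
$$

and the primitive $T_k$ of $g_k$ is a tent of height $\delta/2$. The sets $\{h_k\ne0\}$ are disjoint, and $\min\{2b_N,1/2\}\le|J(y)|\le2$ on them. Therefore

$$
|h_k|\le C\delta,\qquad\|h_k\|_{L^1(Q)}\le C\delta^2,\qquad c\delta^3\le\|h_k\|_{L^2(Q)}^2\le C\delta^3 .
$$

Let $H=\sup_{\theta,y}|h_\theta(y)|\le C\epsilon\delta$. Since $r=1$, we have $w_1=1$ and $w_t(u)=1+\gamma_{t-1}u$ for $t\ge2$. So (8) gives $|\gamma_1|\le H$ and $|\gamma_t|\le H+4\epsilon|\gamma_{t-1}|$. By induction $|\gamma_t|\le2H$, and we may take $\zeta=2H$.

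By (10), $S_{h_k}/\|h_k\|^2_{L^2(Q)}$ estimates $\theta_k$ with

$$
\sigma\le C\big(\epsilon^2+(n\delta^3)^{-1/2}\big)\le C\epsilon^{3/2}.
$$

Thus (11) gives $I(\theta;\mathcal Y_n)\ge M\ln(c\epsilon^{-1/2})$, while $16n\epsilon^2\zeta^2\le Cn\epsilon^4\delta^2\le C\epsilon M$. Fix $\epsilon$ so small that the first quantity is at least $M$ and the second is at most $M$. Then (9) gives $R_n\ge M/9$. □

## III. Examples and Conclusion

We illustrate Theorem 3 with the noise $N=\sum_ja_jU_j$, where $a_j>0$, $\sum_ja_j<\infty$, and the $U_j$ are independent and uniform on $[-1,1]$. Let $\Lambda(\xi)=\sum_j\ln(1+a_j^2\xi^2)$.

The function $\omega_0(u)=-\ln|\sin u/u|$ behaves as $u^2/6$ near zero, is positive for $u>0$, and is at least $\ln u$. Its average over $[0,v]$ is $\ln v+O(1)$ for large $v$. Hence $\omega_0(u)\ge c\ln(1+u^2)$, and this average is at most $C\ln(1+v^2)$ for all $v>0$. Summing over $j$ gives

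$$
\omega(\xi)\ge c\Lambda(\xi),\qquad\frac1v\int_0^v\omega\le C\Lambda(v).
$$

The first bound gives $W(L)\le\Lambda^{-1}(L/c)$. The second, with Markov's inequality, gives $W(L)\ge\frac12\Lambda^{-1}(L/(2C))$. We estimate $\Lambda$ by splitting its sum at the index where $a_j\xi$ crosses one, and Theorem 3 then yields the following rates.

| $a_j$ | Order of $\Lambda(\xi)$ | Minimax regret |
|---|---|---|
| $1/(j\ln^\kappa(j+1))$, $\kappa>1$ | $\xi/\ln^\kappa\xi$ | $R_n\asymp(\ln n)^{r+1}(\ln\ln n)^{r\kappa}$ |
| $j^{-\kappa}$, $\kappa>1$ | $\xi^{1/\kappa}$ | $R_n\asymp(\ln n)^{r\kappa+1}$ |
| $2^{-j}$ | $\ln^2\xi$ | $\ln R_n\asymp\sqrt{\ln n}$ |

In the first row, the noise ceases to be bounded at $\kappa=1$. Theorem 1 shows that no other bounded noise law reaches the corresponding rate.

Under suitable bounded noise, the depth can thus be removed from the guarantee of [1] altogether, and the dependence on $n$ reduced to a power of $\ln n$. The series in Corollary 1 decides exactly how far this can go among rates with $\rho(n)/\ln n$ nondecreasing. Our predictors weight superpolynomially many experts, whereas the algorithm of [1] needs only $O(D)$ operations per sample. We leave open whether the optimal rates can be attained at comparable cost.
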